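# Domains of the solution space in the multi-constraint continuous knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inoue attributed replica symmetry breaking in the random continuous knapsack problem to the splitting of its solution space into disconnected domains. We count these domains rigorously, for Gaussian loads of variance $\sigma^2$ and $\alpha$ constraints per item. At any profit parameter $M$, there is with high probability at most one domain if $\alpha<\alpha_d=(2\sqrt2/e)\exp(M^2/16\sigma^2)$. This bound is asymptotically sharp: as $M\to-\infty$, exponentially many domains appear at $(1+o(1))\alpha_d$, and we find their exponential rate up to $o(1)$. For large negative $M$ we also prove that the replica symmetric formula for the volume is exact up to a fraction $1-o(1)$ of the capacity, which exceeds $\alpha_d$ by an unbounded factor. Disconnection therefore does not make that formula fail. The same results hold for the spherical perceptron with negative margin.

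## 1. Introduction

Inoue [1] used Gardner's replica method [2] to study a continuous version of the random knapsack problem of Korutcheva, Opper and López [3]. There are $N'=N+1$ items and $K$ constraints, with $K/N\to\alpha>0$. Item $i$ puts the load $1/2+\xi_{ki}$ on constraint $k$, where the $\xi_{ki}$ are independent centred Gaussians of variance $\sigma^2$. The solutions with profit parameter $M$ are the real vectors $\hat s$ such that

$$\sum_i\hat s_i^2=N',\qquad \sum_i\hat s_i=\sqrt{N'}M,\qquad \frac1{\sqrt{N'}}\sum_i(1+\hat s_i)\xi_{ki}+\frac M2\le0\quad(k\le K).$$

After removing the component along $(1,\dots,1)$ and rescaling, this set becomes

$$S=\{x\in P:|x|=1\},\qquad P=\{x\in\mathbb R^N:D(x)\ge0\},\qquad D(x)=b-Ax .$$

Here $A$ is a standard Gaussian $K\times N$ matrix. The $b_k$ are independent Gaussians, independent of $A$, whose mean and variance converge to $\theta=-M/2\sigma$ and $\nu=1$. Only the limits matter below. We allow any $\nu\in[0,1]$, and $\nu=0$ gives the spherical perceptron with margin $-\theta$.

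Let $V$ be the normalised volume of $S$, and let $\mathcal N$ be its number of connected components, which we call *domains*. Write $\phi$, $\Phi$ and $H=1-\Phi$ for the Gaussian density, distribution function and tail. The replica symmetric (RS) prediction for $N^{-1}\log V$, equation (19) of [1], is the saddle point value of

$$G(q)=\alpha\,\mathbb E\log\Phi\Big(\frac{\theta+\sqrt{\nu+q}\,Z}{\sqrt{1-q}}\Big)+\frac12\log(1-q)+\frac q{2(1-q)},$$

where $Z$ is standard Gaussian. Section 3.1 of [1] argues that $S$ splits into many domains roughly when $M$ becomes negative, and that this splitting breaks replica symmetry.

Later work has concentrated on $\nu=0$. Shcherbina and Tirozzi [4] proved the RS formula for nonnegative margin, where the problem is convex. For negative margin, Franz *et al* [5] predicted the phase diagram, including a dynamical glass transition. Montanari, Zhong and Zhou [6] proved that the capacity is $(1+o(1))\log\theta/H(\theta)$ as $\theta\to\infty$. A variational formula for the free energy with bounded continuous potentials is given in [7].

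Connectivity has been studied with replicas. Annesi *et al* [8] predict a star-shaped set of solutions. Kent-Dobias [9] suggests connected and disconnected regimes, and possibly a hybrid one with small isolated pieces. We know of no earlier rigorous count of the domains.

To state our results, put

$$t=\frac\theta{\sqrt{1+\nu}},\qquad \lambda=\alpha H(t),\qquad \alpha_d=\frac2e\sqrt{1+\nu}\;e^{t^2/2},\qquad \Sigma=\log\frac\alpha{\alpha_d}-\lambda .$$

A random unit vector violates about $\lambda N$ constraints. We write "w.h.p." for probability tending to one as $N\to\infty$ with $\theta$ and $\alpha$ fixed.

**Theorem.** *Let $\nu\in[0,1]$ and $(\theta,\nu)\neq(0,0)$.*

*(a) If $\alpha<\alpha_d$, then $\mathcal N\le1$ w.h.p.*

*For every $\epsilon\in(0,1)$ there is $\theta_0$ such that the following hold for each $\theta\ge\theta_0$.*

*(b) If $\alpha\ge(1+\epsilon)\alpha_d$ and $\lambda\le(1-\epsilon)\log\theta$, then $\Sigma\ge\epsilon/2$, and $|N^{-1}\log\mathcal N-\Sigma|\le\epsilon/4$ w.h.p.*

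*(c) If $\lambda\le(1-\epsilon)\log\theta$, then $G$ has exactly one stationary point $q\in[0,1/100]$, and $N^{-1}\log V\to G(q)$ in probability.*

*(d) If $\lambda\le(1-\epsilon)/e$, then w.h.p. one domain holds all but an exponentially small fraction of $V$. If $C_0\le\lambda\le(1-\epsilon)\log\theta$, where $C_0$ is an absolute constant, then w.h.p. every domain holds an exponentially small fraction of $V$.*

*(e) If $\lambda\ge(1+\epsilon)\log\theta$, then $S$ is empty w.h.p.*

At $\alpha=\alpha_d$, the parameter $\lambda$ is of order $1/\theta$. The RS formula thus stays exact while the number of constraints grows by a factor of order $\theta\log\theta$ past the splitting point. Part (e) is known for $\nu=0$ [6]. We include it to show that (b) and (c) reach almost to the capacity.

## 2. Replica symmetric volume

We take $\theta$ large, except in the proof of (a). The constants $c,C>0$ may depend on $\epsilon$. The symbol $o(1)$ refers to $\theta\to\infty$, uniformly in $\alpha$, and $o(N)$ refers to $N\to\infty$. The letter $\gamma$ denotes a positive quantity that is at most $e^{-c\theta^2}$, does not depend on $N$, and may change from line to line. Positive and negative parts are taken coordinatewise.

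We use two standard facts.

- **(G1)** If a set of disorders $(A,b)$ has probability at least $e^{-\beta N}$, with $\beta>0$ fixed, then w.h.p. it contains a disorder whose slack $D'$ satisfies $|D(x)-D'(x)|\le3\sqrt{\beta N}$ for all unit $x$. This follows from Gaussian isoperimetry.
- **(G2)** The singular values of a standard Gaussian $m\times n$ matrix, $m\ge n$, lie within $\sqrt n+\tau$ of $\sqrt m$, except with probability $2e^{-\tau^2/2}$ [10].

In this section $\lambda\le(1-\epsilon)\log\theta$, so that $\alpha\le C\theta^2e^{t^2/2}\le e^{\theta^2}$. We first show that an approximate solution can be repaired.

**Lemma 1.** *Fix $0<\delta\le\theta^{-3}$. W.h.p. the following holds for every unit $x$ with $|(D(x)-\delta)_-|\le\delta^4\sqrt N$. For standard Gaussian $Z\in\mathbb R^N$, the normalisation of $x+\delta^2Z/\sqrt N$ lies in $S$, within $6\delta^2$ of $x$, with probability at least $e^{-\delta N}$.*

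*Proof.* By (G2) and a union bound, $|A^Ty|/\sqrt N$ lies between $|y|/2$ and $2|y|$ for all $y$ with at most $m=\lceil cN/\theta^2\rceil$ nonzero entries. Split an arbitrary $y$ into blocks of $m$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $|y|_1/\sqrt m$. Hence

$$\sqrt N|y|\le2|A^Ty|+C\theta|y|_1 .$$

By duality, every $\Delta$ with $|\Delta|\le\tau\sqrt N$ equals $Au+\Delta'$ with $|u|\le2\tau$ and $|\Delta'|_\infty\le C\theta\tau$.

Apply this to $\Delta_k=(D_k(x)-\delta)_-+(3\delta^2|b_k|-\delta/4)_+$. By the law of large numbers we may take $\tau=2\delta^4$. Then $D_k(x-u)\ge\delta/2+3\delta^2|b_k|$ for all $k$.

Let $\mathcal C=\{w:|w|\le2\delta^2,\ |Aw|_\infty\le\delta/2\}$. For $w\in\mathcal C$, the point $x'=x-u+w$ is within $3\delta^2$ of $x$, and $(Ax')_k\le b_k-3\delta^2|b_k|\le|x'|b_k$. So $x'/|x'|\in S$.

W.h.p. all rows of $A$ have norm at most $2\sqrt N$. By the symmetry of $\mathcal C$ and the Khatri–Šidák inequality for slabs,

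$$\mathbb P(\delta^2Z/\sqrt N\in\mathcal C-u)\ge\tfrac12e^{-8\delta^4N}\big(1-2H(1/4\delta)\big)^K\ge e^{-\delta N}.\qquad\square$$

**Two replicas.** For unit vectors $x,x'$, write $R=x\cdot x'$, $\rho=\sqrt{1-R^2}$ and $d=|x-x'|$. For a uniform pair, $R$ has density at most $\sqrt N\rho^{N-3}$. The slacks $D_k(x)$ and $D_k(x')$ have law $N(\theta,1+\nu)$ and correlation $\varrho=1-d^2/(2+2\nu)$. Given $D_k(x)$,

$$D_k(x')\text{ has mean }\varrho D_k(x)+(1-\varrho)\theta\text{ and variance at least }\rho^2.\tag{1}$$

Considering the sum of the two slacks, and using that $H(\tau)e^{\tau^2/2}$ decreases, we obtain

$$\mathbb P(D_k(x)\le\delta,\ D_k(x')\le\delta)\le\mathbb P(D_k(x)\le\delta)\,e^{-c\theta^2d^2}\qquad(0\le\delta\le1).\tag{2}$$

We also have

$$\log\rho+(\lambda+1)e^{-c\theta^2d^2}\le\tfrac\epsilon2\log\rho+\gamma .\tag{3}$$

For $d\le\theta^{-1+\epsilon/2}$, this follows from $\rho\le d$. For larger $d\le1$, the exponential term is $o(1)$ and $\rho\le\sqrt3/2$. For $d\ge1$, that term is at most $\gamma$. Combining (2) and (3) gives, for large $N$,

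$$\mathbb E\,\mathrm{vol}\{(x,x')\in S^2:|R|\ge R_0\}\le\exp N(-2\lambda-\epsilon R_0^2/4+\gamma).\tag{4}$$

**The saddle point.** For $0\le r\le1/10$, let $s_r=\sqrt{1-r^2}$ and $F_r(\ell)=s_r\psi(\ell/s_r)$, where $\psi=\phi/\Phi$. This function and its first derivatives in $\ell$ and $r$ are bounded by $C\Theta(\ell)$, where $\Theta(\ell)=(1+\ell^2)e^{-\ell_+^2/2}$.

Let $z,z'$ be jointly centred Gaussian, independent of $b\sim N(\theta,\nu)$, with standard deviations $r,r'\le1/10$. A Gaussian integral gives

$$\alpha\|\Theta(b-z)\|_{L^{2.2}}^2\le\theta^C\exp\Big(\frac{\theta^2}{2+2\nu}-\frac{\theta^2}{1+2.2(\nu+r^2)}\Big)\le\gamma .\tag{5}$$

Interpolating linearly between $(r,z)$ and $(r',z')$ and applying Hölder's inequality, we get

$$\alpha\,\mathbb E[F_r(b-z)-F_{r'}(b-z')]^2\le\gamma\,\mathbb E(z-z')^2.\tag{6}$$

Thus $\mathcal T(r)=(\alpha\mathbb EF_r(b-z)^2)^{1/2}$ is a contraction of $[0,1/10]$. Call its fixed point $\sqrt q$. Integration by parts gives $G'(r^2)=(r^2-\mathcal T(r)^2)/2s_r^4$. So $q$ is the only stationary point in $[0,1/100]$, it minimises $G$ there, and

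$$G(r^2)\le G(q)+\tfrac14(r-\sqrt q)^2,\qquad G(q)\ge-\lambda-\gamma .\tag{7}$$

The second bound follows from (5) and $-\log\Phi\le H+C\Theta^2$.

**Conditioning.** We follow Bolthausen's conditional moment method, in the form used for perceptrons in [11], with an iteration of the type used in [12]. Put $F=F_{\sqrt q}$. Choose $x^0$ with $|x^0|^2=q$, set $f^{-1}=0$, and define

$$z^i=Ax^i+f^{i-1},\qquad f^i=F(b-z^i),\qquad x^{i+1}=-\frac1N\Big(A^Tf^i+\sum_kF'(b_k-z_k^i)\,x^i\Big).$$

Fix a number of steps $T$. By state evolution [13, Lemma 1], the empirical law of $(b_k,z^0_k,\dots,z^T_k)$ converges in the quadratic Wasserstein distance. In the limit, the $z^i$ are jointly centred Gaussian, have variance $q$, and are independent of $b$. Moreover

$$\lim x^i\cdot x^j=\mathbb Ez^iz^j=\alpha\,\mathbb Ef^{i-1}f^{j-1}\qquad((i,j)\neq(0,0)).$$

This Gram matrix is nonsingular, by induction, because $F$ is strictly monotone. By (6), $\mathbb E(z^T-z^{T-1})^2\to0$ as $T\to\infty$.

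Let $U=\mathrm{span}(x^0,\dots,x^T)$ and $L=\mathrm{span}(f^0,\dots,f^{T-1})$, and write $\Pi$ for orthogonal projections. Since $A^TL\subset U$, conditionally on $b$ and the iterates we have

$$A(u+v)=Au+\Pi_L^\perp\tilde Av\qquad(u\in U,\ v\perp U),$$

where $\tilde A$ is a fresh Gaussian matrix. For $u=\sum c_ix^i$, we have $Au=z_u-f_u$ with $z_u=\sum c_iz^i$ and $f_u=\sum c_if^{i-1}$. In the limit, $\mathbb Ez_u^2=|u|^2$ and $\alpha\mathbb Ef_u^2\le|u|^2$. Put $m=x^T$ and $f=f^{T-1}$.

**Upper bound.** Divide the solutions with $|\Pi_Ux|>1/10$ into a bounded number of pieces, on each of which $\Pi_Ux$ varies by at most $1/100$. Within a piece the mean overlap is at least $1/200$, so at least a fraction $1/400$ of its pairs have $R\ge1/400$. By (4) and (7), these pieces have total volume less than $e^{NG(q)}$ w.h.p.

Now let $x=u+v$ with $r=|u|\le1/10$, and put $\zeta=\tilde Av$. The event $|\Pi_L\zeta+f|\le1/N$ is independent of the event $x\in S$, and has probability $\exp(-Nq/2s_r^2+o(N))$. The two events together imply $\zeta\le b-z_u+f_{u-m}+1/N$. So the conditional mean volume has exponent at most the supremum over $u$ of

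$$\log s_r+\frac q{2s_r^2}+\alpha\,\mathbb E\log\Phi\Big(\frac{b-z_u+f_{u-m}}{s_r}\Big).$$

By concavity of $\log\Phi$, this is at most

$$G(r^2)+s_r^{-2}\Big[\frac{q-r^2}2+\alpha\,\mathbb Ef_{u-m}F_r(b-z_u)\Big].$$

We have $\alpha\mathbb Ef_{u-m}f=(u-m)\cdot m$. So by (6) the bracket is at most $-\frac12|u-m|^2+\gamma|u-m||u-x^{T-1}|$. By (7), the exponent exceeds $G(q)$ by at most an amount that vanishes as $T\to\infty$. Markov's inequality gives the upper bound in (c).

**Lower bound.** Put $s=\sqrt{1-q}$ and $\ell=b-z^{T-1}$. Let $Y$ be the fraction of vectors $v\perp U$ of length $s$ for which $\zeta=\tilde Av$ satisfies

$$\zeta\le\ell+f,\qquad|\Pi_L\zeta|\le N^{1/4}.\tag{8}$$

The law $N(f_k,s^2)$, conditioned on $(-\infty,\ell_k+f_k]$, has mean zero and variance $s^2(1+F'(\ell_k))\le1$. Its density with respect to $N(0,s^2)$ is

$$\pi_k(\zeta_k)=\mathbf 1\{\zeta_k\le\ell_k+f_k\}\,e^{f_k\zeta_k/s^2-f_k^2/2s^2}/\Phi(\ell_k/s).$$

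Under the product of these laws, (8) holds with probability tending to one, by Markov's inequality. On (8) we have $\prod_k\pi_k=\Lambda^{-1}e^{o(N)}$, where $\Lambda=s^{-N}e^{NG(q)}$. Therefore $\mathbb EY=\Lambda e^{o(N)}$, with expectations taken over $\tilde A$.

For the second moment, consider two vectors $v,v'$ with normalised overlap $R$. Both satisfy (8) with probability at most $\Lambda^2e^{o(N)}\prod_k\mathbb E\pi_k(\zeta_k)\pi_k(\zeta'_k)$. The Hermite expansion of $\pi_k$ has no linear term, so

$$\mathbb E\pi_k(\zeta_k)\pi_k(\zeta'_k)\le1+\tfrac12F'(\ell_k)^2R^2+|R|^3(\mathbb E\pi_k^2-1).$$

With $\tau=\ell_k/s$, we have $\mathbb E\pi_k^2=e^{\psi(\tau)^2}\Phi(\tau-\psi(\tau))/\Phi(\tau)^2$. For $\tau\ge0$ this is at most $1+C\phi(\tau)$. For $\tau<0$ it is at most $C(1+\tau^2)$, because $0<\psi(\tau)+\tau<1$.

Now $\alpha\mathbb E\phi(\ell/s)\le C\theta\lambda$. Together with (5), this bounds the product by $\exp N(\gamma R^2+\theta^2|R|^3)$. The pairs with $|R|\le\theta^{-3}$ therefore contribute at most $\Lambda^2e^{o(N)}$ to $\mathbb EY^2$.

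For the other pairs, keep only the first condition in (8). Lowering its threshold from $\ell_k+f_k$ to $\ell_k$ changes the probability for row $k$ by at most $C\Theta(\ell_k)^2$. By (2), (3) and (5), these pairs contribute at most $\exp N(-2\lambda-c\theta^{-6}+\gamma)$, which is less than $\Lambda^2$.

The Paley–Zygmund inequality now gives $Y\ge\Lambda e^{-o(N)}$ with probability $e^{-o(N)}$. On (8) we have $D(m+v)\ge z^{T-1}-z^T+\Pi_L\zeta$. Let $m$ vary in a ball of radius $1/N$ in $U$, and rescale $v$ to stay on the sphere. For fixed $\delta$ and large $T$, this shows that

$$\mathrm{vol}\{x:|D(x)_-|\le\tfrac12\delta^4\sqrt N\}\ge e^{N(G(q)-\delta)}$$

with probability $e^{-o(N)}$. By (G1), the same holds w.h.p. without the factor $\frac12$.

Apply this with $\theta-\delta$ in place of $\theta$, and then use Lemma 1. The random map in that lemma preserves the uniform measure, so passing to exact solutions costs at most a factor $e^{\delta N}$ in volume. The minimum of $G$ on $[0,1/100]$ is continuous in $\theta$. Letting $\delta\to0$ proves (c).

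## 3. Domains of the solution space

### 3.1 Connectivity line

#### 3.1.1 Annealed upper bound

We count critical points of the distance to the origin, as is done for random Čech complexes [14]. Call $v\in P$ *critical* if $v\cdot(p-v)\le0$ for all $p\in P$. Equivalently, $v$ is a nonnegative combination of the rows of $A$ active at $v$. Almost surely the active rows at every point are linearly independent, and the coefficients at every critical point are strictly positive. Let $X_r=\{x\in P:|x|\ge r\}$.

**Lemma 2.** *Almost surely:*

*(i) two points of $S$ that are connected in $X_1$ lie in the same domain;*

*(ii) $\mathcal N-1$ is at most the number of critical points of norm less than $1$ in the interiors of edges of $P$;*

*(iii) if $P$ is bounded, $\mathcal N$ is at most the number of critical vertices of norm at least $1$.*

*Proof.* If $P$ misses the open unit ball, then $S$ has at most one point. Otherwise, moving straight towards a point of $P$ inside the ball retracts $X_1$ onto $S$. This proves (i). A point of largest norm in a component of $X_1$ is a critical vertex, which proves (iii).

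For (ii), let $n(r)$ count the components of $X_r$ that meet $X_1$, for $0\le r\le1$. All the sets involved are semialgebraic, so they have finitely many components, each path connected. The function $n$ is nondecreasing, with $n(0)\le1$ and $n(1)\ge\mathcal N$. It is left continuous, because any neighbourhood of $X_r$ contains $X_{r'}$ for $r'$ close to $r$. Its right limit counts the components of $O_r=\{x\in P:|x|>r\}$ that meet $X_1$.

We ask how many components of $O_r$ can touch a point $x\in P$ of norm $r$.

- If $x$ is not critical, choose $p\in P$ with $x\cdot(p-x)>0$. Every point of $O_r$ near $x$ is joined to $p$ by a segment in $O_r$. So exactly one component touches $x$.
- A critical vertex is an isolated point of $X_r$.
- Let $x$ be critical and interior to a face with direction space $E\ne0$. Then $x\perp E$, and $P$ is locally the product of $E$ and a cone in $E^\perp$. Take a nearby point $x+u+w\in O_r$, with $u\in E$ and $w\perp E$. Increase $|u|$ to a small fixed value, and then shrink $w$ to zero. This path stays in $O_r$ and ends on a small sphere in $x+E$. That sphere is connected if $\dim E\ge2$, and has two points if $\dim E=1$.

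Components of $O_r$ can therefore merge in $X_r$ only at critical points on edges, with at most one merger at each. Summing the jumps of $n$ proves (ii). $\square$

Fix an active set $I$ of size $j\in\{N-1,N\}$. Its only possible critical point is the shortest solution $v$ of $A_Iv=b_I$. Condition on $b_I$, and rotate $\mathbb R^I$ so that $b_I$ points along the first axis.

Let $\beta$ be the regression coefficients of the first rotated row on the others, and let $g$ be the residual. Then $|v|=|b_I|/|g|$, and the coefficient vector of $v$ is a positive multiple of $(1,-\beta)$. By standard Gaussian regression, $|g|^2$ has law $\chi^2_{N-j+1}$ and is independent of $\beta$, whose density is proportional to $(1+|\beta|^2)^{-(N+1)/2}$.

It follows that the direction of $(1,-\beta)$ has density proportional to $\cos^{N+1-j}$ of its angle with the first axis, on a hemisphere. This is at most $2N$ times the uniform density on the sphere. So the original coefficients are all positive with probability at most $2N2^{-j}$. Independently, $\mathbb P(|v|\le r\mid b_I)\le e^{-|b_I|^2/2r^2}$.

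Define

$$t_r=\frac\theta{\sqrt{r^2+\nu}},\qquad a(r)=\alpha\,\mathbb Ee^{-b^2/2r^2}=\frac{\alpha r}{\sqrt{r^2+\nu}}e^{-t_r^2/2},\qquad\lambda(r)=\alpha H(t_r),$$

and put $a=a(1)=2\alpha/(e\alpha_d)$. Summing over $I$, the expected number of critical points in Lemma 2(ii) is at most

$$(ea/2)^Ne^{o(N)}=(\alpha/\alpha_d)^Ne^{o(N)}.$$

This proves (a).

Now let $\theta$ be large and $\alpha\ge\alpha_d$, and include the constraints outside $I$. The expected number of critical points on edges or vertices with $r_1\le|v|\le r_2$ has exponent at most

$$\log\big(ea(r_2)/2\big)-(1-1/\alpha)\lambda(r_1).$$

By continuity and a fine finite partition of $[0,\infty]$, it suffices to bound this for $r_1=r_2=r$. At $r=1$ it equals $\Sigma+o(1)$.

Put $\upsilon=(t^2-t_r^2)/2$. Directly, $\log(a(r)/a)\le(1+\nu/t^2)\upsilon$. Also $\lambda(r)\ge\lambda e^{(1+o(1))\upsilon}$, because $H(\tau)e^{\tau^2/2}$ decreases while $\tau H(\tau)e^{\tau^2/2}$ increases. So the exponent exceeds its value at $r=1$ by at most

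$$(1+o(1))\upsilon-(1-o(1))\lambda\big(e^{(1+o(1))\upsilon}-1\big).$$

This is at most $o(1)$ if $\lambda\le1$ and $r\le1$, and also if $\lambda\ge1$ and $r\ge1$. In the first case we use Lemma 2(ii). In the second we use Lemma 2(iii), since $P$ is bounded w.h.p. for $\alpha>2$ [15].

Finally, $\Sigma=\log(\theta\lambda)-\lambda+O(1)$, and $\Sigma$ is concave in $\alpha$. Hence $\Sigma\ge\epsilon/2$ in the range of (b), and $\Sigma<-1$ in the range of (e). Markov's inequality proves (e) and the upper bound in (b).

#### 3.1.2 Quenched lower bound

Assume the hypotheses of (b). A second moment will produce many small cages, but only with probability $e^{-\gamma N}$. We then apply concentration, in the spirit of Frieze [16]. The cages have to survive the perturbation in (G1), so we build each from slightly more than $N$ constraints. Put

$$\eta=1/\theta,\qquad n=\lceil(1+\eta)N\rceil,\qquad\delta=\theta^{-20},\qquad J=[\delta,2\delta].$$

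**Robust cages.** Let $W$ be a standard Gaussian $n\times(N-1)$ matrix. Given $W$, let $y$ be uniform on the sphere of radius $\sqrt n$ in $\ker W^T$. Call $(W,y)$ *regular* if

$$\sum_k|y_k|\,|(Wv)_k|\ge3\eta^7N\quad\text{for all unit }v .$$

We claim that this holds w.h.p. By (G2) and a union bound, deleting any set of at most $\eta^3N$ rows leaves least singular value at least $\eta\sqrt N/5$. The vector $y$ is marginally uniform, so at most $\eta^3N/2$ of its entries satisfy $|y_k|\le\eta^4$.

Let $B$ be the sum of $|(Wv)_k|$ over the other indices, and discard the $\lfloor\eta^3N/2\rfloor$ largest terms. Each remaining term is at most $3B/(\eta^3N)$, so $\eta^2N/25\le3B^2/(\eta^3N)$. Hence $\eta^4B\ge\eta^{13/2}N/9\ge3\eta^7N$, which proves the claim.

Changing the sign of a row of $W$ and of the matching $y_k$ preserves both the law and regularity. Let

$$\omega(W)=\mathbb P\big(y>0,\ (W,y)\text{ regular}\mid W\big).$$

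Then $\mathbb E\omega\ge2^{-n-1}$. If $\omega(W)>0$, the identity $y\cdot Wv=0$ and the Cauchy–Schwarz inequality give

$$|(Wv)_+|\ge\eta^7\sqrt N\,|v|\quad\text{for all }v.\tag{9}$$

Suppose a unit vector $x$ has exactly $n$ slacks in $J$, indexed by $I$, and all its other slacks exceed $2\delta$. Give it the weight $\omega(W)$, where $W$ is the restriction of $A_I$ to $x^\perp$. Give all other points weight zero. We call the points of positive weight *centres*, and write $Q$ for the integral of the weight.

Put $p=\mathbb P(D_k(x)\in J)$ and $h=\mathbb P(D_k(x)\le2\delta)$. Since $W$ is independent of $D(x)$,

$$\mathbb EQ\ge\binom Knp^n(1-h)^{K-n}2^{-n-1}.$$

We also have $\alpha p=(1+o(1))a\delta/\sqrt{2\pi}$ and $\alpha h=\lambda+o(1)$.

**Second moment.** Take $x,x'$ with index sets $I,I'$ that share $j$ rows. Let $p_2$ be the probability that both slacks of a row lie in $J$. On a row belonging to only one of $I,I'$, drop the condition imposed by the other point.

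The rows in $I'\setminus I$ then have independent symmetric projections on $x'^\perp$. Averaging over their signs bounds the mean weight of $x'$ by $2^{-(n-j)}$.

Next condition on $b$, $Ax$ and $Ax'$. This fixes one column of $W$; let $u$ be its direction. The vector $y$ is now uniform on a sphere in $u^\perp$. So $\mathbb P(y>0)$ is at most $\sqrt{2\pi}\,2^{-n}$ times the maximal density of $\sum_ku_k|Z_k|$. That density is log-concave, hence bounded by its inverse standard deviation $(1-2/\pi)^{-1/2}$. The mean weight of $x$ is therefore at most $5\cdot2^{-n}$.

Two uniform $n$-sets share $j$ rows with probability at most $\binom nj^2j!/(K-n)^j$. For the rows outside $I\cup I'$ we use (2). It follows that the pairs with overlap $R$ contribute to $\mathbb EQ^2/(\mathbb EQ)^2$ with exponent at most

$$\Xi=\log\rho+(\lambda+o(1))e^{-c\theta^2d^2}+\gamma+\frac1N\log\mathcal L(w),$$

where

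$$\mathcal L(w)=\sum_j\binom nj^2j!\Big(\frac wn\Big)^j,\qquad w=\frac{2np_2}{(K-n)p^2}.$$

Bounding the terms directly, or after replacing $j$ by $n-j$, gives

$$\mathcal L(w)\le(1+w)^n,\qquad\mathcal L(w)\le n!\,(w/n)^ne^{2n/\sqrt w}.\tag{10}$$

Let $\bar\rho=\max(\rho,\delta/\sqrt{2\pi})$. By (1), $p_2/p\le\delta/(\sqrt{2\pi}\bar\rho)$, so $w\le\bar w=(2+o(1))/(a\bar\rho)$. Put $w_0=(20/\epsilon)^2$, and choose $\rho_1=\rho_1(\epsilon)>0$ small. Three cases cover all pairs.

1. Suppose $\bar w\ge w_0$. The second bound in (10), with $\eta\log\bar w=o(1)$, gives
$$\Xi\le\log\frac2{ea}+\lambda+\frac2{\sqrt{w_0}}+o(1)\le-\Sigma+\frac\epsilon8<0 .$$
This case includes all pairs with $d\le\theta^{-2}$, because $a\le C\theta\log\theta$.
2. Suppose $\bar w<w_0$ and $\rho\le\rho_1$. Then (3) and (10) give $\Xi\le\frac\epsilon2\log\rho_1+2\log(1+w_0)+\gamma<0$.
3. Suppose $\rho>\rho_1$. Then (1) gives $p_2/p\le\gamma\delta$, so $w\le\gamma$. By (3) and (10), $\Xi\le\gamma$.

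Thus $\mathbb EQ^2\le e^{\gamma N}(\mathbb EQ)^2$. Let $Q_2$ be the part of $Q^2$ that comes from pairs with $d\le\theta^{-2}$. By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-\gamma N}$ we have both

$$Q\ge\tfrac12\mathbb EQ\qquad\text{and}\qquad Q_2\le e^{-(\Sigma-\epsilon/5)N}(\mathbb EQ)^2.\tag{11}$$

A maximal $\theta^{-2}/2$-separated set of centres divides all centres into cells of diameter at most $\theta^{-2}$. On (11), the Cauchy–Schwarz inequality shows that this set has at least $Q^2/Q_2\ge e^{(\Sigma-\epsilon/4)N}$ points.

**From centres to domains.** By (G1), w.h.p. there is a disorder $(A',b')$ that satisfies (11) and has $|D(x)-D'(x)|\le\gamma\sqrt N$ on the sphere. Let $x$ be one of its separated centres. Since $D'(x)\ge\delta$, Lemma 1 gives a point of the actual set $S$ within $6\delta^2$ of $x$.

Put $\rho_0=\theta^{-9}$, and consider $x'=\sqrt{1-\rho_0^2}\,x+v$ with $v\perp x$ and $|v|=\rho_0$. Then

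$$D'_I(x')=D'_I(x)+\Big(1-\sqrt{1-\rho_0^2}\Big)A'_Ix-Wv .$$

W.h.p. $\sum_kb_k^2\mathbf 1\{|b_k|>4\theta\}\le N$. Hence $|A'_Ix|\le|b'_I|+2\delta\sqrt n\le C\theta\sqrt N$. By (9),

$$|D(x')_-|\ge(\theta^{-16}-C\theta^{-17}-\gamma)\sqrt N>0 .$$

So the cap bounded by these points $x'$ contains a solution and has none on its boundary. The caps around different separated centres are disjoint, and each contains a domain. This proves (b).

### 3.2 One dominant domain

For (d) we use planting, as in [17], and Gordon's min–max inequality [18]. Let $W$ be a standard Gaussian $K\times m$ matrix. Let $\kappa\in\mathbb R^K$ be independent of $W$, and let $Z\in\mathbb R^K$ and $Z'\in\mathbb R^m$ be independent standard Gaussians. Gordon's inequality gives

$$\mathbb P(\text{no }v\text{ with }|v|\le\rho\text{ has }Wv\le\kappa)\le2\,\mathbb P\big(|(\kappa+\rho Z)_-|\ge\rho|Z'|\big),\tag{12}$$

$$\mathbb P(\text{some }v\text{ with }|v|=\rho\text{ has }Wv\le\kappa)\le2\,\mathbb P\big(|(\kappa+\rho Z)_-|\le\rho|Z'|\big).\tag{13}$$

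Let $\lambda\le(1-\epsilon)/e$. Fix $x'\ne\pm x$ and condition on $x,x'\in S$. The rows remain independent, each with density at most $1/(1-2H(t))$ relative to its original law. The restriction $W$ of $A$ to $\{x,x'\}^\perp$ remains standard Gaussian.

Place $O(\theta^2)$ points $x_i$ on the arc from $x$ to $x'$, including its ends, at spacing at most $\theta^{-2}$. For each, apply (12) with $\kappa=D((1+\theta^{-3})x_i)$ and $\rho^2=2(1+\nu)/t^2$.

Before conditioning, $\kappa_k+\rho Z_k$ is Gaussian with mean $\theta$ and variance $(1+\theta^{-3})^2+\nu+\rho^2$. It is negative with probability $(e+o(1))H(t)$, and on that event its mean square is $(1+o(1))\rho^2$. So, also after conditioning,

$$\alpha\,\mathbb E\big[e^{(\kappa_k+\rho Z_k)_-^2/10}-1\big]\le(1-\epsilon+o(1))\rho^2/10 .$$

By Chernoff's bound, the right side of (12) is at most $e^{-cN/\theta^2}$.

Outside these events, we obtain points $p_i=(1+\theta^{-3})x_i+v_i\in P$ with $v_i\perp x,x'$. Each segment of the broken line $x,p_0,p_1,\dots,x'$ lies in one of the half-spaces $\{p:p\cdot x_i\ge1\}$. The line therefore lies in $X_1$. By Lemma 2(i), $x$ and $x'$ are in the same domain.

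By (4), the pairs of solutions in different domains have expected volume at most $\exp N(-2\lambda+\gamma-c/\theta^2)$. By (c) and (7), $V^2\ge\exp N(-2\lambda-\gamma)$ w.h.p. Markov's inequality proves the first half of (d).

### 3.3 Shattered solution space

Let $C_0\le\lambda\le(1-\epsilon)\log\theta$, and condition on $x\in S$. Apply (13) to the restriction of $A$ to $x^\perp$, with $\rho=1/\theta$ and $\kappa=D(\sqrt{1-\rho^2}\,x)$. The vector $\kappa+\rho Z$ has the law of the slack at a point whose overlap with $x$ is $\sqrt{1-\rho^2}$.

A row has $D_k(x)\in[0,\rho]$ with probability at least $H(t)/3$. By (1), it then has $\kappa_k+\rho Z_k\le-\rho$ with probability bounded below by an absolute constant. If $C_0$ is large, at least $4N$ rows do so, except with probability $e^{-cN}$. Thus (13) is at most $e^{-cN}$.

Since $\mathbb EV\le e^{-\lambda N+o(N)}$, it follows from (c) and (7) that w.h.p. all but an exponentially small fraction of the solutions lie in a cap of radius $1/\theta$ with no solution on its boundary. Such a cap has volume at most $\theta^{-N}e^{o(N)}$, which is exponentially smaller than $V$. This completes the proof of (d).

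## 4. Summary and discussion

The sign of $M$ does not decide whether the solution space is connected. For $\alpha<2\sqrt2/e\approx1.04$ and any fixed $M$, there is w.h.p. at most one domain. This range includes the value $\alpha=0.846$ at which [1] reports the onset of symmetry breaking. For larger $\alpha$, the same holds whenever $M^2>16\sigma^2\log(e\alpha/2\sqrt2)$.

The lower bound in (b) shows that the constant $2\sqrt2/e$ in $\alpha_d$ cannot be increased. At large negative $M$, adding constraints takes the solution space from a single domain to one dominant domain with exponentially many small ones, and then to a shattered set. The RS formula for the volume is exact in all three regimes, up to a fraction $1-\epsilon$ of the capacity.

We have not located the connectivity threshold at moderate $M$, nor the point between $\lambda=1/e$ and $\lambda=C_0$ at which the dominant domain disappears. The arguments also leave open the window $\lambda=(1+o(1))\log\theta$ next to the capacity.
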